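# Max-Min Allocation with Development Costs and Prior Investments: A Corrected Game Reduction and Nearly Tight Evaluation Bounds at High Accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shere's reduction of max-min allocation with prices of admission to a single pure-strategy game is shown to fail. It is replaced by an exact reduction which needs no differentiability and uses at most $n$ replies for $n$ systems; this number is sharp. Suppose the first player has committed resources to $v$ systems. For Lipschitz payoffs, the problem is solved to accuracy $\varepsilon$ in $3^{n-v}2^v$ real operations and payoff evaluations, apart from a factor polynomial in $n$ and $\log(1/\varepsilon)$. This exponential factor is optimal for payoffs known only through evaluations: finding the value within $2^{-cn^2}$, for an absolute constant $c$, requires $3^{n-v}2^v/(144n^2)$ evaluations, even for smooth payoffs and randomized methods. For the classical exponential payoffs the factor is lowered to $(1+\sqrt2)^{n-v}2^{v/2}$.

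## I. INTRODUCTION

Two players divide their resources among $n$ systems, the $x$-player moving first. Spending on system $i$ takes effect only after a price of admission has been paid. This price is $q_i\ge0$ for the $x$-player and $r_i\ge0$ for the $y$-player. Amounts $s_i$ and $t_i$ have already been committed. Following Shere [1], the $x$-player receives

$$F(x,y)=\sum_i f_i(x_i,y_i),\qquad f_i(x_i,y_i)=g_i(\max\{x_i,q_i\},\max\{y_i,r_i\}).\tag{1.1}$$

Each $g_i$ is continuous, nondecreasing and concave in $x_i$, and nonincreasing and convex in $y_i$, with $g_i(q_i,\cdot)=0$. The strategy sets are

$$X=\Big\{x\ge s:\sum x_i=R_x\Big\},\qquad Y=\Big\{y\ge t:\sum y_i\le R_y\Big\}.\tag{1.2}$$

By monotonicity, requiring the $y$-player to spend all of $R_y$ gives an equivalent problem. Each $s_i$ is zero or exceeds $q_i$, each $t_i$ is zero or exceeds $r_i$, and $s_i=0$ implies $t_i=0$. Each budget covers its owner's commitments and exceeds each of its owner's prices. The number of positive $s_i$ is $v$. The problem is to find

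$$V=\max_{x\in X}P(x),\qquad P(x)=\min_{y\in Y}F(x,y),\tag{1.3}$$

together with a maximizer $u$ and a best reply $w$.

The classical example is

$$g_i(x_i,y_i)=c_i(x_i-q_i)\,e^{-a_i(y_i-r_i)}.\tag{1.4}$$

Danskin [2] solved it without prices or commitments, and Shere and Cohen [3] studied it with prices. For the general model, Theorem 9 of [1] asserts, under differentiability hypotheses, that $(u,w)$ solves a concave-convex game obtained by fixing the systems in which each player invests. Algorithm 11 of [1] accordingly examines up to $3^{n-v}4^v$ games, and a more direct method is requested there.

Later work has concentrated on the related knapsack interdiction problem, whose first player makes binary choices. Its complexity is studied in [4], an approximation scheme is given in [5], and a version with fixed charges and nonlinear returns is solved by branch and bound in [6]. Basu, Jiang, Kerger and Molinaro [7] prove evaluation lower bounds of order at least $2^n$ for general convex programs with $n$ integer variables. Those bounds do not cover (1.1)–(1.3), where the payoff is a sum of functions of two variables and each player has one budget.

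For the computational results, each $g_i$ is assumed $L$-Lipschitz in each variable. An *evaluation* returns the value of one $g_i$ at one point, with a supergradient in $x_i$ and a subgradient in $y_i$. Evaluations and real operations (arithmetic, comparison, square root, exp, log) have unit cost. Put

$$R=\max\{R_x,R_y\},\qquad \Lambda=2+LR/\varepsilon,\qquad N=3^{n-v}2^v.$$

An *$\varepsilon$-solution* is a feasible pair with $P(u)\ge V-\varepsilon$ and $F(u,w)\le P(u)+\varepsilon$. It determines $V$ within $\varepsilon$.

Payoffs are *exponential* if $g_i=h_i(x_i)e^{-a_i(y_i-r_i)}$ with given $a_i>0$, as in (1.4). They are *tabulated* if each $g_i(x_i,\cdot)$ is piecewise linear, with corners among $p$ given points. The symbol $O^*$ suppresses factors polynomial in $n$, $\log\Lambda$ and, for tabulated payoffs, $p$.

Section II establishes the following.

1. Theorem 9 of [1] fails for (1.4), and Algorithm 11 of [1] can err by an arbitrarily large factor. A correct reduction uses at most $n$ replies, and $n$ can be necessary (Theorems 2 and 4).
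2. An $\varepsilon$-solution costs $O^*(N)$. For exponential or tabulated payoffs it costs $O^*((1+\sqrt2)^{n-v}2^{v/2})$ (Theorem 8).
3. For general smooth payoffs known only through evaluations, finding $V$ within $2^{-cn^2}$ requires $N/(144n^2)$ evaluations (Theorem 12). At this accuracy the first bound in item 2 is optimal up to a polynomial in $n$.

The reduction rests on a theorem of Bohnenblust, Karlin and Shapley [8]. The algorithms use the ellipsoid method [9], the splitting idea of Horowitz and Sahni [10], and lower envelopes [11]. The lower bound hides information in local perturbations, a standard device in the subject of [7, 9]. Its main new ingredient is a separable problem in which exponentially many patterns of admission tie exactly and can be perturbed independently. Section III discusses the scope of the results.

## II. MATHEMATICAL ANALYSIS

The analysis has three parts. Statements 1–4 describe the optimal strategies, statements 5–8 compute them, and statements 9–12 give the lower bound.

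**Notation.** Let $C=\{i:s_i>0\}$ and $J=\{i:t_i<r_i\}$, so that $t_i=0$ on $J$. For nonempty $S\supseteq C$ and for $T\subseteq J$, define

$$X_S=\{x\in X: x_i\ge q_i\ (i\in S),\ x_i=0\ (i\notin S)\},$$
$$Y_T=\{y\in Y: y_i\ge r_i\ (i\in T),\ y_i=0\ (i\in J\setminus T)\}.$$

Empty sets of this kind are ignored. The others are simplices, and $\dim X_S\le|S|-1$. Write $z^+=\max\{z,0\}$.

**Lemma 1.**

(a) Some $X_S$ contains a maximizer of $P$.

(b) Every $F(\cdot,y)$ is concave on $X_S$, and every $F(x,\cdot)$ is convex on $Y_T$.

(c) Given $S$ and $y\in Y$, there are $T\subseteq S\cap J$ and $y'\in Y_T$ with $F(\cdot,y')=F(\cdot,y)$ on $X_S$.

**Proof.** Given $x\in X$, let $S=\{i:x_i>q_i\}\supseteq C$. If $S\neq\emptyset$, transfer everything spent outside $S$ to a member of $S$. This does not lower $P$. If $S=\emptyset$, then $C=\emptyset$ and $P(x)=0$, so the point of $X_{\{1\}}$ is at least as good. This proves (a).

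Part (b) follows from (1.1). For (c), take $T=\{i\in S\cap J:y_i\ge r_i\}$ and set the coordinates in $J\setminus T$ to zero. ∎

**Theorem 2.** A point $u\in X_S$ maximizes $P$ on $X_S$ if and only if there are $m\le|S|$ distinct sets $T_j\subseteq S\cap J$, best replies $w^j\in Y_{T_j}$ to $u$, and positive weights $\pi_j$ of sum one, such that $(u;w^1,\dots,w^m)$ is a saddle point of the concave-convex game

$$G(x;y^1,\dots,y^m)=\sum_j\pi_jF(x,y^j),\qquad x\in X_S,\quad y^j\in Y_{T_j}.\tag{2.1}$$

**Proof.** We use the following theorem of [8]. Suppose a payoff is continuous on a product of compact sets and concave in the maximizer's variable, which ranges over a convex set of dimension $k$. Then the minimizer has a mixture of at most $k+1$ points against which the expected payoff never exceeds the pure max-min value.

Thus, if $u$ is a maximizer, there is a mixture of at most $|S|$ points with

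$$\sum_j\pi_jF(x,w^j)\le P(u)\qquad(x\in X_S).\tag{2.2}$$

By Lemma 1(c), each point may be taken in some $Y_T$ with $T\subseteq S\cap J$. By convexity, points assigned to the same $T$ may be replaced by their weighted mean. Since $F(u,w^j)\ge P(u)$, taking $x=u$ in (2.2) shows that each $w^j$ is a best reply. This and (2.2) are the two saddle inequalities.

Conversely, the stated conditions give $P(x)\le G(x;w)\le G(u;w)=P(u)$ on $X_S$. ∎

**Corollary 3.** Let $u$ maximize $P$ on $X_S$. If $S\cap J=\emptyset$, or if the best reply to $u$ is unique, then $(u,w)$ is a saddle point of $F$ on $X_S\times Y$ for some $w$.

**Proof.** In either case all the $w^j$ in Theorem 2 coincide. ∎

In general one reply is not enough.

**Theorem 4.** Let $n\ge2$. In (1.4) take $c_i=1$, $a_i=a>0$, $q_i=q$ and $r_i=1$, with $R_x=1$, $R_y=3/2$ and no commitments. For sufficiently small $q>0$, the unique optimal strategy is $u=(1/n,\dots,1/n)$, and Theorem 2 requires $m=n$. Theorem 9 of [1] fails for this problem. For fixed $q<1/n$, the ratio of the value returned by Algorithm 11 of [1] to $V$ tends to zero as $a\to\infty$.

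**Proof.** Put $\theta=e^{-a/2}$ and $z_i=(x_i-q)^+$. The $y$-player can afford only one admission, so

$$P(x)=\sum z_i-(1-\theta)\max z_i.$$

If exactly $k\ge1$ of the $z_i$ are positive, then

$$P(x)\le(1-kq)\big(1-(1-\theta)/k\big),$$

with equality exactly when the budget is divided equally among these $k$ systems. For small $q$ the bound increases strictly with $k$. This identifies $u$.

A best reply to $u$ places all of $R_y$ on one system. If a mixture of best replies omits some system, the $x$-player gains by a small transfer from an attacked system to the omitted one. Hence $m=n$. In particular, no optimal pair $(u,w)$ is even a local saddle point, contrary to Theorem 9 of [1].

Algorithm 11 of [1] retains a candidate $x\in X_S$ only if $P(x)$ equals the value of one of its restricted games on $X_S$. Here each such game confines the $y$-player to a single system in $S$. For $|S|\ge2$ its value is $1-|S|q$, which exceeds $P$ throughout $X_S$. Only singletons survive, and the algorithm returns $\theta(1-q)$. On the other hand, $V\ge(1-nq)/2$. ∎

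The proof in [1] sets a directional derivative of $P$ equal to zero at a maximum. In this example $P$ has a corner there, and its one-sided derivatives are negative.

We now turn to computation. The next lemma is the usual volume guarantee of the ellipsoid method [9].

**Lemma 5.** Let $\Delta$ be one of the simplices above, and let $\alpha=1/(4\Lambda)$. The ellipsoid method proposes points $z^1,z^2,\dots\in\Delta$ and receives an arbitrary vector $\xi^j$ after proposing $z^j$. After $O^*(1)$ steps and operations, the following holds. For every $z^*\in\Delta$, there are $z\in(1-\alpha)z^*+\alpha\Delta$ and $j$ with $\xi^j\cdot(z-z^j)\le0$.

Here $\|z-z^*\|_1\le2\alpha R$. Replacing $z^*$ by $z$ therefore changes $F$ or $P$ by at most $\varepsilon/2$.

**Lemma 6.** Given $x\in X_S$, a reply $y$ with $F(x,y)\le P(x)+\varepsilon/2$ can be found at each of the following costs:

(a) $O^*(2^{|S|})$;

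(b) $O^*(\Lambda^2)$;

(c) $O^*(2^{|S|/2})$, if the payoffs are exponential or tabulated.

**Proof.** (a) For each $T\subseteq S\cap J$, apply Lemma 5 to $Y_T$, with $-\xi^j$ a subgradient of $F(x,\cdot)$ at $z^j$. If $z^*$ is a minimizer on $Y_T$, then for some $j$,

$$F(x,z^j)\le F(x,z)\le F(x,z^*)+\varepsilon/2.$$

Return the best point seen, and use Lemma 1(c).

(b) Rounding each $y_i-t_i$ down to a multiple of $R/(2n\Lambda)$ raises $F$ by at most $\varepsilon/2$. Ordinary dynamic programming over the amount spent solves the rounded problem in $O(n(n\Lambda)^2)$ steps.

(c) Set $y_i=0$ outside $S$. Split $S$ into $H_1,H_2$, each of size at most $\lceil|S|/2\rceil$, and define

$$\Phi_k(b)=\min\Big\{\sum_{H_k}f_i(x_i,y_i):\ y_i\ge t_i,\ \sum_{H_k}y_i\le b\Big\}.$$

These functions are $L$-Lipschitz. The number $P(x)$ is the minimum of $\Phi_1(b)+\Phi_2(R_y-b)$ over $\sum_{H_1}t_i\le b\le R_y-\sum_{H_2}t_i$. It suffices to minimize over a uniform grid of $O(\Lambda)$ points. The grid will be searched by bisection and never listed.

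As in Lemma 1(c), $\Phi_k$ is the lower envelope of at most $2^{|H_k|}$ curves. The curve for $T\subseteq H_k\cap J$ is obtained by imposing $y_i\ge r_i$ on $T$ and $y_i=0$ on $(H_k\cap J)\setminus T$. Each curve is defined on an interval and consists of $O^*(1)$ explicit convex arcs, as follows.

- For tabulated payoffs, it is optimal to buy the linear pieces in order of steepness. The arcs are affine.
- For exponential payoffs, the nonconstant terms are $z_ie^{-a_i\eta_i}$, where $z_i>0$ and $\eta_i\ge0$ is the expenditure above the lower bound. The optimum is $\eta_i=(\ln(a_iz_i)-\nu)^+/a_i$ for a parameter $\nu$. On each interval cut out by the numbers $\ln(a_iz_i)$, the budget is affine in $\nu$ and the payoff is affine in $e^\nu$. The arcs have the form $\beta_0+\beta_1e^{-\beta_2b}$ with $\beta_1,\beta_2\ge0$.

In both cases the difference of two arcs vanishes identically or has at most two zeros, and its derivative changes sign at most once. Its sign pattern on the grid can thus be found in $O(\log\Lambda)$ steps.

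Given any $M$ arcs, label each grid point by the lowest arc defined there. Break ties by a fixed order, and merge equal neighboring labels. An alternating subsequence in two labels has length at most seven: at most five terms on the common domain of the two arcs, and one on either side. The labels therefore form a Davenport–Schinzel sequence of order six, and such a sequence has length $O(M\log(2M))$ [11]. Unlabelled points form at most $M+1$ further intervals.

Consequently the envelope on the grid costs $O^*(M)$: halve the collection of arcs, recurse, and merge the two envelopes interval by interval. Apply this to $\Phi_1(b)$ and $\Phi_2(R_y-b)$, with $M=O^*(2^{|S|/2})$. Overlaying the results gives $O^*(2^{|S|/2})$ intervals. On each, the objective is a sum of two convex arcs and is minimized by bisection. The best pair of arcs supplies the allocation. ∎

**Algorithm 7.**

(i) For each nonempty $X_S$, run the method of Lemma 5 on $X_S$.

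(ii) At each proposed point $x^j$, find a reply $y^j$ by Lemma 6.

(iii) Record $(x^j,y^j)$, and take $\xi^j$ to be a supergradient at $x^j$ of $F(\cdot,y^j)$ on $X_S$.

(iv) After all runs, return the recorded pair $(u,w)$ with the largest payoff.

**Theorem 8.** For $L$-Lipschitz payoffs, Algorithm 7 returns an $\varepsilon$-solution. Its cost is $O^*(3^{n-v}2^v)$ with Lemma 6(a), and $O^*(2^{n-v}\Lambda^2)$ with Lemma 6(b). For exponential or tabulated payoffs, its cost with Lemma 6(c) is

$$O^*\big((1+\sqrt2)^{n-v}2^{v/2}\big).$$

**Proof.** Choose $S$ as in Lemma 1(a). Lemma 5 gives $x\in X_S$ and $j$ with $P(x)\ge V-\varepsilon/2$ and $\xi^j\cdot(x-x^j)\le0$. By concavity,

$$V-\varepsilon/2\le F(x,y^j)\le F(x^j,y^j)\le F(u,w)\le P(u)+\varepsilon/2.$$

Hence $(u,w)$ is an $\varepsilon$-solution. The costs follow from $\sum_{S\supseteq C}\beta^{|S|}=(1+\beta)^{n-v}\beta^v$, with $\beta=2$, $1$ and $\sqrt2$. ∎

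It remains to show that the factor $N$ is unavoidable for general payoffs.

**Notation.** Let $n\ge2$ and $d=n-1$, and renumber the systems $0,1,\dots,d$. Put

$$K=2^n,\quad M=8nK,\quad B=4n^2KM^d,\quad \omega=\frac1{8n},\quad \kappa=\frac{\omega}{2B}.$$

For $T\subseteq\{1,\dots,d\}$, write $T_0=T\cup\{0\}$ and $k_T=\sum_{i\in T}2^i$. The $k_T$ are distinct even integers in $[0,K-2]$.

**Lemma 9.** Let $0\le m\le d$. There are integer sequences $\psi_0,\dots,\psi_d$ on $\{-1,0,\dots,K\}$, with positive second differences and $|\psi_i|\le B$, such that every $T$ of size $m$ satisfies

$$\sum_{i\in T_0}\psi_i(k_T)=\sum_{i\in T_0}\psi_i(k_T+1)=0.\tag{2.3}$$

**Proof.** For $0\le k<K$ and $1\le i\le d$, let

$$\sigma_i(k)=2(k\bmod2^{i+1})-2^{i+1}+1.$$

Then $|\sigma_i|<K$, and $\sigma_i(k)>0$ exactly when the coefficient of $2^i$ in the binary expansion of $k$ is one. Define

$$\Psi=\sum_{i=1}^dM^i\sigma_i^+,\qquad \psi_0=(n-m)\Psi,\qquad \psi_i=\Psi-nM^i\sigma_i\quad(i\ge1).$$

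If $|T|=m$, then $\sum_{T_0}\psi_i=n(\Psi-\sum_TM^i\sigma_i)$. At $k_T$ and $k_T+1$, the positive $\sigma_i$ are those with $i\in T$. This gives (2.3).

Consider the second differences at $k$, where $1\le k\le K-2$. Let $h$ be the even member of $\{k,k+1\}$, and let $2^\ell$ be the largest power of two dividing $h$. Then $1\le\ell\le d$, and $k-1,k,k+1$ lie among $h-2,h-1,h,h+1$. On these four points:

- for $i>\ell$, $\sigma_i$ is affine and has constant sign;
- $\sigma_\ell$ takes the values $-3,-1,1,3$, so its second differences are $0$ and those of $\sigma_\ell^+$ are $1$;
- for $i<\ell$, the second differences of $\sigma_i$ and $\sigma_i^+$ are at most $4K$ in absolute value.

The second differences of $\Psi,\psi_1,\dots,\psi_d$ at $k$ are therefore at least $M^\ell-4K(d+n)M^{\ell-1}>0$.

All values defined so far have absolute value at most $n^2KM^d=B/4$. Setting $\psi_i(-1)=\psi_i(K)=B$ makes the two remaining second differences positive. ∎

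From these sequences form the convex functions

$$e_i(z)=\frac1{K+1}\max_{-1\le k\le K}\Big[\Big(k-\frac{K-1}2\Big)(z-3)-\kappa\psi_i(k)\Big].\tag{2.4}$$

The slope of $e_i$ rises from $-1/2$ to $1/2$ in jumps of $1/(K+1)$. Its corners are

$$3+\kappa\big(\psi_i(k+1)-\psi_i(k)\big),\qquad -1\le k\le K-1.$$

They lie within $\omega$ of $3$ and are at least $\kappa$ apart. Also

$$\big|e_i(z)-|z-3|/2\big|\le\omega.\tag{2.5}$$

For $|T|=m$, let $z_i^T$ be the corner of $e_i$ with index $k_T$ if $i\in T_0$, and let $z_i^T=0$ otherwise.

Given $H\subseteq\{1,\dots,d\}$, consider nonnegative vectors $z$ whose slack $\zeta=3(m+1)-\sum_{H_0}z_i$ is nonnegative. For these define

$$E_H(z)=\min\{z_0+1,e_0(z_0)\}+\sum_{i\in H}\min\{z_i,e_i(z_i)\}+\zeta/2.\tag{2.6}$$

**Lemma 10.**

(a) If $T\subseteq H$ and $|T|=m$, then $\zeta=E_H=0$ at $z^T$.

(b) If $E_H(z)\le1/8$, there is a set $T\subseteq H$ of size $m$ such that $z_i\ge2$ on $T_0$, $z_i\le1/2$ on $H\setminus T$, and

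$$E_H(z)\ge\frac{|z_0-z_0^T|}{2K+2}.$$

In particular, $E_H\ge0$ throughout its domain.

**Proof.** Let $|T|=m$. In (2.4) retain only the terms $k_T$ and $k_T+1$, and write their maximum as their mean plus half their absolute difference. Summing and using (2.3) gives

$$\sum_{T_0}e_i(z_i)\ge\mu\sum_{T_0}(z_i-3)+\frac1{2K+2}\sum_{T_0}|z_i-z_i^T|,\tag{2.7}$$

where $\mu$ is the mean of the two slopes, so $|\mu|\le1/2$. Equality holds at $z^T$, and (2.3) gives $\sum_{T_0}(z_i^T-3)=0$. By (2.5), the minima in (2.6) at $z^T$ equal $e_i(z_i^T)$ on $T_0$ and zero elsewhere. This proves (a).

For (b), note that each minimum in (2.6) is at least $-\omega$ and that $n\omega=1/8$. The first minimum must therefore be attained by $e_0$. Let $T$ consist of those $i\in H$ whose minimum is attained by $e_i$, and put $\zeta'=\zeta+\sum_{H\setminus T}z_i$. Then

$$\frac18\ge E_H(z)\ge\sum_{T_0}e_i(z_i)+\frac{\zeta'}2\ge\frac12\Big(\sum_{T_0}|z_i-3|+\zeta'\Big)-\frac18.\tag{2.8}$$

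Hence $\sum_{T_0}|z_i-3|+\zeta'\le1/2$, which gives the bounds on the coordinates. Moreover,

$$\sum_{T_0}(z_i-3)+\zeta'=3(m-|T|).$$

The left side has absolute value at most $1/2$, so both sides vanish. Thus $|T|=m$. Substituting (2.7) in the second inequality of (2.8) completes the proof, since $(1/2-\mu)\zeta'\ge0$. ∎

**Lemma 11.** Let $n\ge2$ and $0\le v\le n$. There are positive integers $a,b$ with $ab\ge N/(3n^2)$, numbers $V_0$ and $\delta\ge2^{-O(n^2)}$, and a problem (1.1)–(1.3) for each $a\times b$ array $Z$ of zeros and ones, with the following properties.

(i) There are $v$ committed systems, $L=2$ and $R\le3n$. Each $g_i$ is $C^\infty$, strictly increasing in $x_i$, and strictly decreasing in $y_i$ when $x_i>q_i$.

(ii) Only $g_0$ depends on $Z$. Near any given point, it depends on at most four entries, whose positions are determined by that point.

(iii) If $Z$ has a zero row, then $V\ge V_0-\delta/4$. Otherwise $V\le V_0-3\delta/4$.

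**Proof.** *The array.* Put $v'=\min\{v,d\}$. Partition $\{1,\dots,d\}$ into $C'$ and $U$ with $|C'|=v'$. There are $3^{d-v'}2^{v'}\ge N/3$ pairs $(S,T)$ with $S\subseteq U$ and $T\subseteq S\cup C'$. For some $m_1,m_2\in\{0,\dots,d\}$, at least $N/(3n^2)$ of them have $|S|=m_1$ and $|T|=m_2$.

These pairs index the entries $Z_{ST}$. There is one row for each $S$, and every row has $b=\binom{m_1+v'}{m_2}$ entries. Use $e_i,z^S,E$ for the objects above with $m=m_1$, and $\hat e_i,\hat z^T,\hat E,\hat\zeta$ for those with $m=m_2$.

*The payoffs.* Define

$$A_0(x)=x+1-e_0(x),\qquad A_i(x)=x-e_i(x)\ \ (i\in U),\qquad A_i(x)=\frac{x-1}2\ \ (i\in C'),$$
$$D_0(y)=y+1-\hat e_0(y),\qquad D_i(y)=y-\hat e_i(y)\ \ (i\ge1).$$

These functions are concave, with slopes in $[1/2,3/2]$. Let $q_i$ and $r_i$ be the zeros of $A_i$ and $D_i$. By (2.5), all these prices lie in $(0,2)$. Also $q_i>1/2$ for $i\in U$, and $A_i(2)>1$ for $i\in U_0$.

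Take $R_x=3(m_1+v'+1)$, $R_y=3(m_2+1)$ and $t=0$. Set $s_i=3$ on $C'$ and $s_i=0$ on $U$. Set $s_0=2$ if $v=n$, and $s_0=0$ otherwise.

Let $\lambda_S$ be the tent function which equals one at $z_0^S$, falls linearly to zero at the two adjacent corners of $e_0$, and vanishes beyond them. Define $\hat\lambda_T$ in the same way from $\hat e_0$. Since the indices $k_S$ are even, the supports of the $\lambda_S$ have disjoint interiors. The same holds for the $\hat\lambda_T$. Put

$$\gamma=\frac1{80n^2},\qquad \delta=\frac{\gamma\kappa}{4(K+1)},\qquad \Theta(x,y)=\sum_{S,T}Z_{ST}\,\lambda_S(x)\hat\lambda_T(y).$$

Before smoothing, the payoffs are

$$g_i(x,y)=A_i(x)+\gamma\min\{A_i(x),1\}\big(5n-D_i(y)\big)-\mathbf 1_{\{i=0\}}\,\delta\,\Theta(x,y).\tag{2.9}$$

We use this formula for all real $x$ and for $-1\le y\le R_y+1$. In this range $0<5n-D_i(y)<5n+4$.

In either variable, the slopes of $\delta\Theta$ are at most $\delta/\kappa<\gamma/2$ in absolute value. They jump only at corners of $A_0$ or $D_0$, respectively, and by at most $2\delta/\kappa=\gamma/(2K+2)$. Hence $A_0-\delta\Theta(\cdot,y)$ and $\gamma D_0+\delta\Theta(x,\cdot)$ remain concave and strictly increasing. Also $A_0>1$ wherever $\Theta\ne0$.

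It follows that (2.9) is concave and strictly increasing in $x$, and vanishes at $x=q_i$. For $x>q_i$ it is convex and strictly decreasing in $y$. Its slopes are at most $2$ in absolute value.

*The value before smoothing.* Put

$$V_1=R_x+1-2v',\qquad V_0=V_1+\gamma\big[5n(m_1+v'+1)-R_y-1\big]\ge V_1.$$

For $x\in X$, the slack in $E_U(x)$ is $\sum_{C'}(x_i-3)$. Directly from (2.6), for $x\in X$, $y\in Y$ and any $H$,

$$\sum_{i=0}^dA_i^+(x_i)=V_1-E_U(x),\qquad \sum_{H_0}D_i^+(y_i)=R_y+1-\hat E_H(y)-\hat\zeta/2.$$

Passing from $g_i$ to $f_i$ replaces $A_i,D_i$ by $A_i^+,D_i^+$. The middle terms of (2.9) then contribute at most $5n^2\gamma=1/16$ to $F$. Thus

$$E_U(x)>1/8\quad\text{implies}\quad P(x)\le V_0-1/16\le V_0-\delta.\tag{2.10}$$

If $E_U(x)\le1/8$, let $S$ be the set given by Lemma 10(b), and put $H=S\cup C'$. Then $\min\{A_i^+(x_i),1\}$ equals one on $H_0$ and zero elsewhere. Consequently

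$$F(x,y)=V_0-E_U(x)+\gamma\big(\hat E_H(y)+\hat\zeta/2\big)-\delta\Theta(x_0,y_0).\tag{2.11}$$

Suppose row $S$ is zero. Take $x=z^S$ on $U_0$ and $x_i=3$ on $C'$. This point is feasible, $E_U(x)=0$, and $\Theta(x_0,\cdot)=0$. By (2.11) and Lemma 10, $V\ge V_0$.

Suppose instead that no row is zero. Given $x$ with $E_U(x)\le1/8$ and its set $S$, choose $T$ with $Z_{ST}=1$ and reply with $\hat z^T$. Write $\eta=|x_0-z_0^S|$. Since $\lambda_S(x_0)\ge1-\eta/\kappa$, Lemma 10 and (2.11) give

$$P(x)\le V_0-\frac{\eta}{2K+2}-\delta\Big(1-\frac\eta\kappa\Big)\le V_0-\delta.$$

Together with (2.10), this gives $V\le V_0-\delta$.

*Smoothing.* Let $\rho=\delta/(16n)$. Convolve (2.9), first in $x$ and then in $y$, with an even $C^\infty$ probability density supported in $[-\rho,\rho]$.

Formula (2.9) is affine in $x$ for $|x-q_i|\le1/4$. The first convolution therefore changes nothing for $q_i\le x\le q_i+\rho$, while for larger $x$ it averages only over points beyond $q_i$. The boundary condition, monotonicity, concavity, convexity and slope bounds are thus preserved. This proves (i).

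Each $g_i$ changes by at most $4\rho$, so $V$ changes by at most $\delta/4$. This proves (iii).

The tent supports have length at least $2\kappa$, and $\rho<\kappa/2$. Near any point, at most two smoothed tents in each variable are nonzero. This proves (ii). Finally, $B=2^{O(n^2)}$ gives the bound on $\delta$. ∎

**Theorem 12.** There is an absolute constant $c$ with the following property. Let $n\ge2$ and $0\le v\le n$. Suppose a randomized method knows the prices, commitments and budgets, and learns the payoffs through at most $Q$ evaluations. Suppose that, on every problem satisfying Lemma 11(i), it finds $V$ within $2^{-cn^2}$ with probability at least $2/3$. Then

$$Q\ge\frac{3^{n-v}2^v}{144\,n^2}.$$

This holds even if an evaluation returns all partial derivatives of all orders.

**Proof.** Choose $c$ so that $2^{-cn^2}\le\delta/5$ for all $n\ge2$. By Lemma 11, the method decides whether $Z$ has a zero row after reading at most $4Q$ entries. The rest is the standard argument for this decision problem.

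Form $Z$ by placing a single one in each row, uniformly and independently. Form $Z'$ by erasing the one in an independently and uniformly chosen row. Run the method on both arrays with the same random choices. Both answers are correct, and hence different, with probability at least $1/3$. They can differ only if the run on $Z$ reads the erased entry. The expected number of ones found in $Z$ is therefore at least $a/3$.

A new reading in a row with fewer than $b/2$ earlier readings finds a one with conditional probability at most $2/b$. Such readings find at most $8Q/b$ ones in expectation. At most $8Q/b$ rows receive $b/2$ or more readings, and each contains a single one. Thus $16Q/b\ge a/3$, and $Q\ge ab/48\ge N/(144n^2)$. ∎

## III. OBSERVATIONS AND CONCLUSIONS

For the problems of Theorem 12, $\log\Lambda=O(n^2)$. Theorems 8 and 12 therefore determine the number of evaluations needed at that accuracy, up to a polynomial in $n$, for every $v$. In this sense they answer the request in [1] for a more direct method. The factor $4^v$ can be replaced by $2^v$, but neither remaining base can be lowered without further knowledge of the payoffs. Exponential or tabulated form is enough to lower both.

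The table compares the exponential factors. Polynomial factors are omitted, so the entries are not running times.

| $n$ | $v$ | $3^{n-v}4^v$, from [1] | $3^{n-v}2^v$ | $(1+\sqrt2)^{n-v}2^{v/2}$ |
|---|---|---|---|---|
| 9 | 5 | 82,944 | 2,592 | about 192 |
| 30 | 15 | $1.5\times10^{16}$ | $4.7\times10^{11}$ | $1.0\times10^{8}$ |

An exponentially small error is essential in Theorem 12, because tabulating every $g_i$ on a grid determines $V$ within $\varepsilon$ from $O(n^3\Lambda^2)$ evaluations. The payoffs of Lemma 11 satisfy the hypotheses of Theorem 9 of [1]. They are not claimed to satisfy the further condition, mentioned in Section III of [1], that $\partial g_i/\partial y_i$ decrease with $x_i$. No optimality is claimed for the bound on exponential payoffs.

Two questions remain. Does Theorem 12 hold at accuracy $2^{-O(n)}$? Can the recent improvement of the Horowitz–Sahni exponent for subset sum [12] be carried over to Lemma 6(c)?

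## REFERENCES

1. K. D. Shere, *A Resource Allocation Model with Development Costs and Prior Investments*, NOLTR 71-189, Naval Ordnance Laboratory, 1971.
2. J. M. Danskin, *The Theory of Max-Min and its Application to Weapons Allocation Problems*, Springer, 1967.
3. K. D. Shere and E. A. Cohen, Jr., *A Defense Allocation Problem with Development Costs*, NOLTR 71-157, Naval Ordnance Laboratory, 1971.
4. A. Caprara, M. Carvalho, A. Lodi and G. J. Woeginger, "A study on the computational complexity of the bilevel knapsack problem," *SIAM J. Optim.* 24 (2014), 823–838.
5. L. Chen, X. Wu and G. Zhang, "Approximation algorithms for interdiction problem with packing constraints," arXiv:2204.11106, 2022.
6. K. Grobben, P. F. S. Moura and H. Yaman, "A combinatorial branch-and-bound algorithm for bilevel mixed-integer packing problems with interdiction constraints and nonlinear objectives," arXiv:2612.03854, 2026.
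7. A. Basu, H. Jiang, P. Kerger and M. Molinaro, "Information complexity of mixed-integer convex optimization," arXiv:2308.11153, 2023.
8. H. F. Bohnenblust, S. Karlin and L. S. Shapley, "Games with continuous, convex pay-off," in *Contributions to the Theory of Games I*, Princeton University Press, 1950, 181–192.
9. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
10. E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," *J. ACM* 21 (1974), 277–292.
11. M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, 1995.
12. B. Li and L. Ye, "Subset sum via partial match," arXiv:2610.10446, 2026.
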